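\documentclass[11pt]{article}

\usepackage{cite}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amsthm, amssymb, xspace}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\indset}{\textsf{INDEPENDENT-SET}\xspace}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\lvert{#1}\rvert}
\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{On the inapproximability of Mumford-Shah type regularization\\
for every stable undersampling operator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
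The minimum of an inverse problem in $N$ unknowns with truncated quadratic
regularization is trivial to estimate up to an additive error $O(N)$. We show
that an error of $N^{1-\eps}$ is NP-hard to achieve, under randomized
reductions, for \emph{every} operator that discards a fixed fraction of the
dimensions while stably detecting $N^{\delta}$ jumps. The operator is given in
advance and may be a random matrix. The reduction chooses only the signal,
which is piecewise constant with bounded jumps, and it tolerates noise of size
$N^{-\eps}$ in each measurement. Under the nonuniform exponential time
hypothesis, stability for polylogarithmically many jumps already excludes
polynomial-time algorithms, whereas stability for $\log N$ jumps does not. The
same results hold for $\ell_0$-regularized least squares.

\vspace{1mm}
\noindent {\bf Keywords:} inverse problems, Mumford-Shah functional, hardness
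of approximation, compressed sensing, expectation thresholds, INDEPENDENT-SET
\end{abstract}

\section{Introduction}

Suppose that a signal in $\bR^N$ with few jumps is to be recovered from data
$y\in\bR^m$ produced by a known $m\times N$ matrix $A$. Write
$(Dx)_j=x_{j+1}-x_j$. The discrete Mumford-Shah, or \emph{truncated
quadratic}, estimate \cite{geman,blake,mumford} is a minimizer of
\begin{equation}
\cJ(x)=\norm{Ax-y}^2+\sum_{j=1}^{N-1}\alpha\min\{(Dx)_j^2,\beta\}.
\label{eq:J}
\end{equation}
Throughout, $\alpha,\beta>0$ are fixed rationals and $\norm{\cdot}$ is the
Euclidean or the spectral norm. The penalty is at most $\alpha\beta N$, so any
least squares solution comes within $\alpha\beta N$ of the minimum.

\medskip\noindent
For $A=I$, dynamic programming finds the exact minimum \cite{chambolle}. For
general $A$, iterative thresholding finds local minimizers \cite{fornasier},
and Alexeev and Ward \cite{aw} proved that the global minimum is NP-hard to
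compute, even up to an additive error. Similar results hold for the $\ell_0$
and Potts penalties \cite{natarajan,storath}. For sparse regression there are
much stronger inapproximability results \cite{foster,zhang,lin}. In particular,
Chen, Ye and Wang \cite{chen} obtained additive errors that are almost linear
in the dimensions.

\medskip\noindent
All of these reductions construct a special matrix. In an inverse problem,
however, the matrix describes an instrument, and only the data vary. Alexeev
and Ward read their theorem as ruling out natural extensions of the
Mumford-Shah functional to inverse problems, but for the $\ell_0$ penalty they
pointed to the matrices of compressed sensing as a tractable class. For
Gaussian matrices there is evidence that sparse regression is hard, based on
overlap gaps \cite{gamarnik} and on lattice assumptions \cite{gupte}. One is
led to ask whether \emph{any} good undersampling operator permits nearly global
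minimization.

\medskip\noindent
We call $A$ \emph{$(k,\eta)$-stable} if
\begin{equation}
\norm{Ah}^2+\sum_{j\notin U}(Dh)_j^2\ \ge\ \eta\sum_{j\in U}(Dh)_j^2
\qquad\text{for all $h\in\bR^N$ and all $\abs{U}\le k$.}
\label{eq:stable}
\end{equation}
This says that $k$ jumps in an otherwise smooth signal cannot be hidden from
the measurements. Random matrices with $m$ proportional to $N$ have this
property, as do simple explicit matrices.

\medskip\noindent
In this paper, we show that the answer is no. If $m\le(1-\eta)N$ and $A$ is
$(N^{\delta},\eta)$-stable, then estimating $\min\cJ$ within $N^{1-\eps}$ is
NP-hard under randomized reductions that take $A$ as given
(Theorem~\ref{thm:main} and Corollary~\ref{cor:hard}). Thus the exponent in the
trivial bound cannot be improved for a single such family of operators. We also
find that the order of stability at which hardness becomes unavoidable is
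$(\log N)^{\Theta(1)}$, assuming the nonuniform exponential time hypothesis.
These results concern worst-case signals, and they are asymptotic: the
exponents in the proof are large, and we have not tried to reduce them.

\section{The problem reformulated through its Gram matrix}

We write $G[v]=v^{\top}Gv$, and $\norm{w}_0$ for the number of nonzero entries
of $w$. The half-quadratic form of the penalty \cite{gemanyang} is
$\alpha\min\{u^2,\beta\}=\min_{w\in\bR}\,\alpha(u-w)^2+\alpha\beta\norm{w}_0$.
If $y=Ax^0$, the substitution $h=x-x^0$ therefore gives
\[
\min_x\cJ(x)=\min_w\ G_0[w-Dx^0]+\alpha\beta\norm{w}_0,
\qquad G_0[v]=\min_h\ \norm{Ah}^2+\alpha\norm{Dh-v}^2 .
\]
The matrix $G_0$ is computed from $A$ by linear algebra, and $Dx^0$ may be any
vector of $\bR^{N-1}$. Taking $h=0$ shows that $0\preceq G_0\preceq\alpha I$.
The kernel of $G_0$ contains $D(\ker A)$, so its dimension is at least $N-m-1$.
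Now let $A$ be $(k,\eta)$-stable with $\eta\le1$, let $v$ be supported on a set
$U$ of size at most $k$, and put $t=\norm{(Dh)_U}$. Then
\[
\norm{Ah}^2+\alpha\norm{Dh-v}^2\ge\min\{1,\alpha\}\eta t^2+\alpha(\norm{v}-t)^2
\ge\tfrac12\min\{1,\alpha\}\eta\norm{v}^2 .
\]
In particular the diagonal entries of $G_0$ lie between two positive constants.
Rescaling coordinates does not affect $\norm{w}_0$, so we may normalize both
the diagonal and the price of a jump to $1$.

\medskip\noindent
Given constants $0<\lambda\le1\le\Lambda$, call a positive semidefinite matrix
$G$ \emph{regular of order $k$} if it has unit diagonal, $\norm{G}\le\Lambda$,
and $G[v]\ge\lambda\norm{v}^2$ whenever $\norm{v}_0\le k$. We have shown the
following.

\begin{lemma}\label{lem:gram}
Let $A$ be $(k,\eta)$-stable, with $k\ge1$, $m\le(1-\eta)N$ and $N\ge2/\eta$.
There are a matrix $G$, regular of order $k$ and with
$\dim\ker G\ge\lambda N$, and a positive diagonal matrix $E$, such that for
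$y=Ax^0$ and $w^0=EDx^0$,
\begin{equation}
\min\cJ=\alpha\beta\min\Phi,\qquad \Phi(w)=G[w-w^0]+\norm{w}_0 .
\label{eq:Phi}
\end{equation}
The constants $\lambda,\Lambda$, and bounds for $\norm{E}$ and $\norm{E^{-1}}$,
depend only on $\alpha,\beta,\eta$.
\end{lemma}

Until Theorem~\ref{thm:main} we work with $\Phi$ and let $N$ denote the size of
$G$. Implied constants depend only on $\lambda$ and $\Lambda$, $N$ is large, and
$n\ge\log^2N$ is an integer. We use four scales,
\[
\tau=n^{-10},\qquad p=\tau^{12},\qquad \mu=p^3,\qquad q=\mu^5=n^{-1800}.
\]
For $0<t<1$, split $G=G^{>t}+G^{\le t}$ according to the absolute values of the
entries. Indices $a,b$ are \emph{$t$-neighbors} if $\abs{G_{ab}}>t$; each index
is its own neighbor. Rows of $G$ have norm at most $\Lambda$, so an index has at
most $\Lambda^2/t^2$ neighbors. The absolute row sums of $G^{>t}$ are at most
$\Lambda^2/t$, so both parts of $G$ have norm $O(1/t)$.

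Call $G$ \emph{$n$-diffuse} if $\norm{G^{\le q}}_F^2\ge N/n$, where
$\norm{\cdot}_F$ is the Frobenius norm. Undersampling is used only to obtain
this property. The reason is that a nearly sparse matrix with a large kernel
almost annihilates some sparse vectors; compare \cite{guruswami}.

\begin{lemma}\label{lem:diffuse}
There is a constant $C_1$ such that if $G$ is regular of order $n^{C_1}$ and
$\dim\ker G\ge\lambda N$, then $G$ is $n'$-diffuse for some integer
$n\le n'\le n^{C_1}$.
\end{lemma}

\begin{proof}
Let $\ell=\lceil\Lambda/\lambda^2\rceil$. Put $n_1=n$, $q_i=n_i^{-1800}$ and
$n_{i+1}=q_i^{-6}$, and define $C_1$ by $n_{\ell+1}=n^{C_1}$. Suppose that $G$
is not $n_i$-diffuse for any $i\le\ell$. Let $B=I-G/\Lambda$ and
$B_i=I-G^{>q_i}/\Lambda$, and put $X=B^\ell$ and $Y=B_1\cdots B_\ell$. Then
\[
Y-X=\sum_{i=1}^{\ell} B_1\cdots B_{i-1}(B_i-B)B^{\ell-i}.
\]
Here $\norm{B}\le1$, $\norm{B_i-B}_F\le\sqrt{N/n_i}$, and
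$\norm{B_1\cdots B_{i-1}}\le\prod_{l<i}O(1/q_l)\le n_i^{1/3}$. Hence
$\norm{Y-X}_F=o(\sqrt N)$.

Since $X$ fixes $\ker G$, we have $\norm{X}_F^2\ge\lambda N$. Each column of $Y$
has at most $\prod_iO(q_i^{-2})\le n_{\ell+1}$ nonzero entries, so
$\tr(Y^{\top}GY)\ge\lambda\norm{Y}_F^2\ge(\lambda^2-o(1))N$. But
$t(1-t)^{2\ell}\le1/(2\ell)$ on $[0,1]$, so
$\tr(X^{\top}GX)\le\Lambda N/(2\ell)\le\lambda^2N/2$. The two traces differ by
$o(N)$, which is a contradiction.
\end{proof}

\section{Random sets of columns}

In this section $G$ is regular of order $n$. Fix unit vectors $g_1,\dots,g_N$
with $\ip{g_a}{g_b}=G_{ab}$, and let $\Pi_Z$ be the orthogonal projection onto
the span of $\{g_j:j\in Z\}$. A \emph{random set of density $r$} contains each
index independently with probability $r$. ``With high probability'' means with
probability $1-o(1)$ as $N\to\infty$, uniformly in all other data.

\medskip\noindent
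We use the scalar and matrix Bernstein inequalities \cite{tropp12}. We also use
Chernoff's bound in this form: a sum of independent variables in $[0,b]$ with
mean at most $t/6$ exceeds $t$ with probability at most $2^{-t/b}$. Three
further known results are needed. In each, $\Omega$ is a random set of density
$r$ in a ground set of at most $N$ indices, and $K$ is an absolute constant.

\begin{itemize}
\item[(R1)] \emph{Random submatrices} (Tropp \cite{tropp08}). If $B$ is
symmetric with zero diagonal and $\ell\ge2\log N$, then
\[
(\bE\norm{B_{\Omega\Omega}}^\ell)^{1/\ell}\le
K\Big(\ell\max_{a,b}\abs{B_{ab}}+\sqrt{r\ell}\,\max_a\norm{Be_a}+r\norm{B}\Big).
\]
Consequently, if $B$ is symmetric with entries bounded by $\tau$, column norms
$O(1)$ and norm $O(1/\tau)$, and if $r\le\tau^2$, then
$\norm{B_{\Omega\Omega}}\le n\tau$ with high probability. This applies to
$G^{\le\tau}$.

\item[(R2)] \emph{Expectation thresholds} (the Kahn-Kalai conjecture, proved by
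Park and Pham \cite{parkpham}). Let $\mathcal F$ be a family of sets that is
closed under taking supersets, with $\Pr(\Omega\in\mathcal F)\le\frac12$. Then
there is a family $\mathcal C$ such that every member of $\mathcal F$ contains a
member of $\mathcal C$, and
$\sum_{Y\in\mathcal C}(r/(K\log N))^{\abs Y}\le\frac12$.

\item[(R3)] \emph{Symmetrization and contraction} \cite[Chapters 4 and 6]{lt}.
For a bounded set $\mathcal X\subset\bR^N$ and independent random signs
$\epsilon_a$,
\[
\bE\sup_{x\in\mathcal X}\sum_{a\in\Omega}\abs{x_a}\le
r\sup_{x\in\mathcal X}\norm{x}_1
+4\,\bE\sup_{x\in\mathcal X}\Big|\sum_{a\in\Omega}\epsilon_ax_a\Big| .
\]
\end{itemize}

Our reduction must control supports of size close to $N$. Regularity says
nothing about these directly, and they may be arbitrarily ill-conditioned. The
next lemma confines the ill-conditioning of every support to a part that mostly
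avoids a given random set.

\begin{lemma}\label{lem:core}
Let $\Omega$ be a random set of density at most $2p$. With high probability,
every $X\subseteq\{1,\dots,N\}$ has a subset $Z$ with
$\abs{Z\cap\Omega}\le\abs Z/3$ such that
\begin{equation}
G[u]\ge\frac\lambda2\norm u^2
\quad\text{and}\quad
\Big\lVert\Pi_Z\sum_ju_jg_j\Big\rVert^2\le n\tau\norm u^2
\label{eq:good}
\end{equation}
for all $u$ supported on $X\setminus Z$.
\end{lemma}

\begin{proof}
For any set $Z$, let $Z^*=\{j:\norm{\Pi_Zg_j}^2>\tau\}$. This set contains $Z$
and increases with $Z$. Since $\sum_j\norm{\Pi_Zg_j}^2\le\Lambda\abs Z$, it has
at most $\Lambda\abs Z/\tau$ elements. Call a set $Y$ disjoint from $Z^*$
\emph{$Z$-bad} if \eqref{eq:good} fails for some $u$ supported on $Y$.

We first show that a random set $Y$ of density $\tau^2/n$ in the complement of
$Z^*$ is $Z$-bad with probability $o(1)$. On that complement, the matrix
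$(\ip{\Pi_Zg_a}{g_b})$ has entries bounded by $\tau$ and norm at most $\Lambda$.
So (R1) gives the second inequality in \eqref{eq:good}. The graph of
$\tau$-neighbors has at most $N(e\Lambda^2/\tau^2)^s$ connected sets of size
$s$. Hence with high probability all components that it induces on $Y$ have size
at most $\log N\le n$. The matrix $G^{>\tau}_{YY}$ is block diagonal along these
components, and each block is within $\norm{G^{\le\tau}_{YY}}\le n\tau$ of the
corresponding block of $G$. Thus $G_{YY}\succeq(\lambda-2n\tau)I$, which gives
the first inequality.

By (R2), for each $Z$ there is a family $\mathcal C(Z)$ of sets disjoint from
$Z^*$ such that every $Z$-bad set contains one of them and
$\sum_{Y\in\mathcal C(Z)}(2\tau^3)^{\abs Y}\le\frac12$. These sets are nonempty.
Given $X$, start from $Z=\emptyset$ and repeat the following.
\begin{enumerate}
\item If $Z^*\setminus Z$ contains an index that has not been rejected, take the
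least one. Add it to $Z$ if it lies in $X$, and reject it otherwise.
\item If there is no such index, and $X$ contains some $Y\in\mathcal C(Z)$, add
$Y$ to $Z$. If there is no such $Y$ either, stop.
\end{enumerate}
At the end, $X\setminus Z$ is disjoint from $Z^*$ and is not $Z$-bad, so
\eqref{eq:good} holds.

Let $\mathcal Z$ be the family of all outputs as $X$ varies. To count them, run
the procedure with random decisions in place of $X$. In the first case, add the
index with probability $2\tau^3$. In the second, add $Y$ with probability
$(2\tau^3)^{\abs Y}$, and stop with the remaining probability, which is at least
$\frac12$. All rejected indices lie in the final set $Z^*$. Therefore each
$Z\in\mathcal Z$ is produced with probability at least
\[
\tfrac12(2\tau^3)^{\abs Z}(1-2\tau^3)^{\Lambda\abs Z/\tau}\ge\tfrac12\tau^{3\abs Z}.
\]
It follows that $\sum_{Z\in\mathcal Z}\tau^{3\abs Z}\le2$. For nonempty $Z$, the
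probability that $\abs{Z\cap\Omega}>\abs Z/3$ is at most
$2^{\abs Z}(2p)^{\abs Z/3}\le3\tau\cdot\tau^{3\abs Z}$. The sum of these
probabilities over $\mathcal Z$ is at most $6\tau$.
\end{proof}

\begin{lemma}\label{lem:net}
Let $\Omega$ be a random set of density $r\ge1/N$. With high probability, for
every set $Y$ and every unit vector $z$ in the range of $\Pi_Y$, there is a set
$\Omega_z$ of at most $n\abs Y$ indices with
$\sum_{a\in\Omega\setminus\Omega_z}\ip z{g_a}^2\le7\Lambda r$.
\end{lemma}

\begin{proof}
Let $s=\abs Y\ge1$, $b=7\Lambda r/(ns)$, and
$f(z)=\sum_{a\in\Omega}\min\{\ip z{g_a}^2,b\}$. For a fixed unit vector $z$ we
have $\bE f(z)\le\Lambda r$, so $f(z)>6\Lambda r$ with probability at most
$2^{-6ns/7}$. There are at most $N^s$ sets $Y$ of size $s$, and for each of them
the unit vectors in question have an $N^{-2}$-net of size at most $(3N^2)^s$. As
$n\ge\log^2N$, a union bound covers all of these nets, for all $s$. Since $f$ is
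$2\Lambda$-Lipschitz on the unit ball, we get $f(z)\le7\Lambda r$ for every $z$
in question. Take $\Omega_z=\{a\in\Omega:\ip z{g_a}^2>b\}$.
\end{proof}

\section{Reduction from \indset}

The problem \indset asks for the largest number $\ind(H)$ of pairwise
nonadjacent vertices in a graph $H$ on $n$ vertices. It is NP-hard, and under
the nonuniform exponential time hypothesis it has no circuits of size
$2^{o(n)}$ \cite{ipz}. For $s\ge0$ we have
\begin{equation}
\min_{\chi\in[0,s]^n}\ \sum_{\{i,l\}\in H}\chi_i\chi_l-s\sum_i\chi_i=-s^2\ind(H),
\label{eq:ind}
\end{equation}
where the first sum is over edges. Indeed, this multilinear function attains its
minimum at a corner of the cube, and removing an endpoint of an edge from the
corresponding set of vertices does not increase it.

\medskip\noindent
We represent each vertex by a large random set of jumps. Their sizes are tuned
so that keeping a jump costs almost exactly as much as omitting it. A second set
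$T$ consists of jumps that are too large to omit. Optimizing over their sizes
replaces $G$ by a Schur complement, and we choose $T$ so that this Schur
complement makes the vertex sets interact according to $H$. Realizing an
arbitrary graph by elimination has a finite-field analogue in vertex-minor
universality \cite{cautres,ascoli}.

\begin{theorem}\label{thm:diffuse}
There is a randomized polynomial-time algorithm with the following property.
Let $G$ be $n$-diffuse and regular of order $n$, where $n\ge\log^2N$, and let
$H$ be a graph on $n$ vertices. From $G$ and $H$ the algorithm computes a vector
$w^0$ and numbers $\Phi_0,\Delta$ such that, with high probability,
\[
\min\Phi=\Phi_0-\Delta\ind(H)+o(\Delta),\qquad \Delta\ge n^{-2000}N,
\]
and moreover $\norm{w^0}_0\le N/n$ and $\norm{w^0}_\infty=O(1)$.
\end{theorem}

\begin{proof}
Diffuseness implies $N^2q^2\ge N/n$, so $qN\ge1/(nq)$ and $n^{-8}pqN\to\infty$.
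Call a quantity \emph{negligible} if it is $O(n^{-8}pqN)$, and write $\approx$
for equality up to a negligible quantity. The estimates below hold with high
probability, and we work on the intersection of these finitely many events.

\step{Step 1. The random sets.}
Let $W_0$ be a random set of density $p$. Let $W$ consist of the elements of
$W_0$ that have no other $\tau$-neighbor in $W_0$. Let $P$ consist of the
indices that have no $\tau$-neighbor in $W_0$; it is disjoint from $W_0$. Put
$L=G^{\le q}$ and
\[
s_j=\sum_{a\in P}L_{aj}^2\le\Lambda^2,\qquad \Delta=n^{-4}q\sum_{j\in W}s_j^2 .
\]
By diffuseness and Bernstein's inequality,
$\sum_{j\in W_0}\sum_aL_{aj}^2\ge(1-o(1))pN/n$ and $\abs{W_0}\le2pN$. A nonzero
term of this sum is missing from $\sum_{j\in W}s_j$ only if $a$ or $j$ has a
$\tau$-neighbor in $W_0\setminus\{j\}$. The expected loss is thus
$O(p^2N/\tau^2)=o(pN/n)$. So $\sum_{j\in W}s_j\ge pN/(2n)$, and the
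Cauchy-Schwarz inequality gives
\[
\Delta\ge n^{-7}pqN\ge n^{-2000}N .
\]
In particular, negligible quantities are $o(\Delta)$.

Independently of $W_0$ and of one another, give each index $a$ a random sign
$\eps_a$ and at most one color from $\{1,\dots,n\}$, each color having
probability $q$. Let $S_i$ be the set of indices in $P$ of color $i$, and let
$S_0=S_1\cup\dots\cup S_n$. Then $\abs{S_0}\le2nqN$. Let $S$ consist of the
elements of $S_0$ that share no $\mu$-neighbor with another element of $S_0$.
Thus \emph{every index has at most one $\mu$-neighbor in $S$}. The expectation
of $\abs{S_0\setminus S}$ is $O(n^2q^2N/\mu^4)=O(n^2\mu qN)$, so
$\abs{S_0\setminus S}\approx0$.

Let $\Omega$ be the union of $W_0$ and the set of all colored indices. It is a
random set of density at most $2p$. We apply Lemma~\ref{lem:core} to $\Omega$,
and Lemma~\ref{lem:net} separately to $W_0$ and to the colored indices. By (R1)
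for $\Omega$,
\begin{equation}
\norm{G_{WW}-I}\le n\tau,\qquad\norm{G_{SW}}\le n\tau .
\label{eq:WW}
\end{equation}
By Chernoff's bound,
\begin{equation}
\sum_{a\in S}\sum_{j\in W}G_{aj}^2=O(npqN),\qquad
\max_j\sum_{a\in S}(G^{\le\mu}_{aj})^2\le n\mu^2 .
\label{eq:rows}
\end{equation}

For $j\in W$ define
\[
\xi_{ij}=q^{-1/2}\sum_{c\in S_i}\eps_cL_{cj},\qquad
\theta_j=n^{-4}\sum_{\{i,l\}\in H}\xi_{ij}\xi_{lj},
\]
and put $\theta_j=0$ for other $j$. From now on we condition on $W_0$. Since the
entries of $L$ are bounded by $q$, Bernstein's inequality shows that, outside an
event of probability $nNe^{-cn}$ with $c>0$ constant, all $i$ and all $j\in W$
satisfy
\begin{equation}
\abs{\xi_{ij}}\le n,\qquad \abs{\theta_j}\le\tfrac12,\qquad
\Big|q^{-1}\sum_{a\in S_i}L_{aj}^2-s_j\Big|\le\tau .
\label{eq:bern}
\end{equation}
As $\abs{\theta_j}\le N^2$ always, we also have $\bE\max_j\theta_j^2=O(1)$. This
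bound remains true if the sums $\xi_{ij}$ are restricted to any fixed subset of
$P$.

\step{Step 2. Cancellation.}
Call $v$ \emph{flat} if it is supported on $S_0$ and $\norm v_\infty\le2$. Put
\[
\omega_j(v)=\sum_{a\ne b}v_av_bG_{aj}G_{bj},\qquad
f_{ij}(v)=q^{-1}\sum_{a\in S_i}\eps_av_aL_{aj}^2 .
\]
We claim that, simultaneously for all flat $v$,
\begin{gather}
\sum_{a\ne b}v_av_bG_{ab}\approx0,\qquad\sum_{j\in W}\omega_j(v)\approx0,
\label{eq:noise}\\
\sum_{j\in W}\theta_j\omega_j(v)\approx
2n^{-4}q\sum_{j\in W}\sum_{\{i,l\}\in H}f_{ij}(v)f_{lj}(v),
\label{eq:signal}\\
G^{\le\mu}v=h+h'\quad\text{for some $h,h'$ with}\quad
\norm h_\infty\le n\mu,\quad\norm{h'}\le n\mu\sqrt{qN}.
\label{eq:split}
\end{gather}

We use decoupling, as in the cut norm estimates of \cite{rv}. Fix a partition
$P=P'\cup P''$ and let $S'=S_0\cap P'$. Let $B$ be a symmetric matrix that
depends only on the colors and signs in $P'$, with $\bE\norm B^2=O(1)$.
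Condition on these colors and signs, and apply (R3) to the random set
$S_0\cap P''$ with $\mathcal X=\{Bv:v\in[-2,2]^{S'}\}$. The right side of (R3)
is at most $\norm B\big(2nq\sqrt{N\abs{S'}}+8\sqrt{nq}\,\abs{S'}\big)$. Taking
expectations and using the Cauchy-Schwarz inequality, we get
\begin{equation}
\bE\sup_{v\text{ flat}}\Big|\sum_{a\in P',\,b\in P''}v_av_bB_{ab}\Big|
=O\big((nq)^{3/2}N\big)=o(n^{-8}pqN).
\label{eq:dec}
\end{equation}
Now let $P''$ be an independent random subset of $P$ of density $\rho$. By
Jensen's inequality, \eqref{eq:dec} still holds when the sum is replaced by its
average over $P''$. If $B$ is $G$ or $(\sum_{j\in W}G_{aj}G_{bj})_{a,b}$, that
average is $\rho(1-\rho)\sum_{a\ne b}v_av_bB_{ab}$. With $\rho=\frac12$,
Markov's inequality proves \eqref{eq:noise}.

The left side of \eqref{eq:signal} is the sum of the terms
\[
n^{-4}q^{-1}\,v_av_b\eps_c\eps_d\sum_{j\in W}G_{aj}G_{bj}L_{cj}L_{dj}
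\]
over ordered pairs $a\ne b$ and unordered pairs $\{c,d\}\subseteq S_0$ whose
colors are adjacent in $H$. The terms with $\{a,b\}=\{c,d\}$ add up to the right
side of \eqref{eq:signal}. The others add up to $2\Sigma_1+\Sigma_2$. Here
$\Sigma_1$ collects the terms with $a\in\{c,d\}$ and $b\notin\{c,d\}$, and
$\Sigma_2$ collects those with four distinct indices. Take
$B=G\operatorname{diag}(\theta')G$, where $\theta'$ is $\theta$ computed from
$P'$ alone. A term then occurs in \eqref{eq:dec} exactly when $a,c,d\in P'$ and
$b\in P''$. So the average over $P''$ is
$\rho(1-\rho)^2\Sigma_1+\rho(1-\rho)^3\Sigma_2$. The two choices $\rho=\frac12$
and $\rho=\frac13$ bound $\Sigma_1$ and $\Sigma_2$ separately, which proves
\eqref{eq:signal}.

For \eqref{eq:split}, let $d=\lceil qN\rceil$ and
$\mathcal X=\{G^{\le\mu}u:\norm u\le1,\ \norm u_0\le d\}$. The $d$ largest
entries of $G^{\le\mu}v$, in absolute value, have Euclidean norm at most
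$2\sup_{x\in\mathcal X}\sum_{a\in S_0}\abs{x_a}$. Bernstein's inequality gives
$\bE\max_j\abs{\sum_{a\in S_0}\epsilon_aG^{\le\mu}_{aj}}=O(\mu\log N)$. So by
(R3) the supremum has expectation
\[
O\big(nq\sqrt N/\mu+\sqrt d\,\mu\log N\big)=o\big(n\mu\sqrt{qN}\big).
\]
Let $h'$ consist of those $d$ entries, and apply Markov's inequality. Each
remaining entry is at most $\norm{h'}/\sqrt d\le n\mu$ in absolute value.

\step{Step 3. The set $T$.}
Put each $j\in W$ into $T$ independently with probability
$\pi_j=(1-\theta_j)/2$. We claim that for all flat $v$ supported on $S$,
\begin{equation}
\sum_{j\in T}\omega_j(v)\approx\sum_{j\in W}\pi_j\omega_j(v).
\label{eq:round}
\end{equation}
Let $W'$ be the set of $j\in W$ that have a $\sqrt\mu$-neighbor in $S$. Then
$\abs{W'}=O(nqN/\mu)$, so \eqref{eq:split} gives
$\norm{(G^{\le\mu}v)_{W'}}^2=O(n^3\mu qN)$. Each entry of $G^{>\mu}v$ has at
most one nonzero term. Hence $\norm{G^{>\mu}v}^2=O(nqN)$ and
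\[
\omega_j(v)=2(G^{>\mu}v)_j(G^{\le\mu}v)_j+(G^{\le\mu}v)_j^2
-\sum_av_a^2(G^{\le\mu}_{aj})^2 .
\]
Together with \eqref{eq:rows}, this gives
$\sum_{j\in W'}\abs{\omega_j(v)}=O(n^2\sqrt\mu\,qN)\approx0$.

For $j\in W\setminus W'$, the column $G_{Sj}$ has squared norm at most
$\mu+n\mu^2\le2\mu$. Consider the matrix
$\sum_{j\in W\setminus W'}(1_{j\in T}-\pi_j)G_{Sj}G_{Sj}^{\top}$. Its summands
are independent and centered, they have norm at most $2\mu$, and their total
variance has norm at most $2\mu\Lambda^2$. By the matrix Bernstein inequality
its norm is at most $n\sqrt\mu$. Deleting the diagonal at most doubles the norm.
So these indices also contribute $O(n^2\sqrt\mu\,qN)$ to the difference in
\eqref{eq:round}, and the claim follows.

\step{Step 4. The signal and the intended solutions.}
For $a\in S$ put
\[
g_a'=g_a-\Pi_Tg_a,\qquad \sigma_a=n^{-4}\sum_{j\in W}s_jL_{aj}^2,\qquad
t_a=\frac{\sqrt{1-\sigma_a}}{\norm{g_a'}} .
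\]
By \eqref{eq:WW}, $\sigma_a=O(\tau)$ and $t_a=1+O(\tau)$. Let
$M=2+\lceil\sqrt{6/\lambda}\,\rceil$. Define $w^0_j=M$ on $T$,
$w^0_a=\eps_at_a$ on $S$, and $w^0=0$ elsewhere. Put $\Phi_0=\abs T+\abs S$. The
asserted bounds on $w^0$ are clear.

For $J\subseteq S$, let $v^J$ be the restriction of $w^0$ to $J$, which is flat,
and put
\[
y_J=\sum_{a\in J}v^J_ag_a',\qquad \cE(J)=\Phi_0-\abs J+\norm{y_J}^2 .
\]
Then $\min\Phi\le\cE(J)$: take $w=w^0$ on $S\setminus J$, choose $w$ optimally
on $T$, and set $w=0$ elsewhere.

To evaluate $\cE(J)$, write $v=v^J$. By \eqref{eq:rows} and \eqref{eq:noise},
\begin{equation}
\norm{(Gv)_W}^2=\sum_{j\in W}\Big(\omega_j(v)+\sum_av_a^2G_{aj}^2\Big)=O(npqN).
\label{eq:GvW}
\end{equation}
We have $\ip{g'_a}{g'_b}=G_{ab}-G_{aT}G_{TT}^{-1}G_{Tb}$ and
$\norm{G_{TT}^{-1}-I}\le2n\tau$. By \eqref{eq:rows} and \eqref{eq:GvW},
replacing $G_{TT}^{-1}$ by $I$ changes both $\sum_{a,b}v_av_b\ip{g'_a}{g'_b}$
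and its diagonal part by $O(n^2\tau pqN)$, which is negligible. Therefore
\eqref{eq:noise}, \eqref{eq:signal} and \eqref{eq:round} give
\[
\sum_{a\ne b}v_av_b\ip{g'_a}{g'_b}\approx-\sum_{j\in T}\omega_j(v)
\approx n^{-4}q\sum_{j\in W}\sum_{\{i,l\}\in H}f_{ij}(v)f_{lj}(v).
\]
The diagonal terms of $\norm{y_J}^2$ add up to exactly
$\abs J-\sum_{a\in J}\sigma_a$. Let
$\chi_{ij}=q^{-1}\sum_{a\in J\cap S_i}L_{aj}^2$. By \eqref{eq:bern} we have
$0\le\chi_{ij}\le s_j+\tau$, and $f_{ij}(v)=\chi_{ij}+O(\tau)$. Hence
\[
\cE(J)\approx\Phi_0+n^{-4}q\sum_{j\in W}
\Big(\sum_{\{i,l\}\in H}\chi_{ij}\chi_{lj}-s_j\sum_i\chi_{ij}\Big).
\]
By \eqref{eq:ind}, each bracket is at least $-s_j^2\ind(H)-O(n^2\tau)$.
Conversely, let $J$ consist of the elements of $S$ whose colors lie in a maximum
independent set. Then the quadratic terms vanish. By \eqref{eq:bern} and
$\abs{S_0\setminus S}\approx0$, the linear terms contribute
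$\approx-\Delta\ind(H)$. We conclude that
\begin{equation}
\min_{J\subseteq S}\cE(J)\approx\Phi_0-\Delta\ind(H).
\label{eq:minE}
\end{equation}

\step{Step 5. No other solution is appreciably better.}
Let $w$ be arbitrary, with support $V$. We find $J\subseteq S$ such that
$\Phi(w)\ge\cE(J)$ up to a negligible quantity. Take the set $Z$ that
Lemma~\ref{lem:core} provides for $X=V\cup S\cup T$, and put
\[
U=V\setminus(S\cup T\cup Z),\qquad T^-=T\setminus(V\cup Z).
\]
Split $S\setminus(V\cup Z)$ into the set $S^-$ of elements that have a
$\mu$-neighbor in $U$, and the remainder $J$. Then $\abs{S^-}\le\abs U$. The set
$X\setminus V$ is covered by $J$, $S^-$, $T^-$ and $Z\cap(S\cup T)$, and the
last of these has at most $\abs Z/3$ elements. Since
$\abs X=\Phi_0+\abs U+\abs{Z\setminus(S\cup T)}$, we get
\begin{equation}
\norm w_0\ge\Phi_0-\abs J+\abs U-\abs{S^-}-\abs{T^-}+\abs Z/3 .
\label{eq:count}
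\end{equation}

Write $v=v^J$ and $y_J=y'-y''$, where
\[
y'=\sum_{a\in J}v_ag_a,\qquad y''=\sum_{j\in T}\zeta_jg_j,\qquad
\zeta=G_{TT}^{-1}(Gv)_T .
\]
By \eqref{eq:WW} and \eqref{eq:GvW}, $\norm\zeta^2=O(npqN)$ and
$\norm{\zeta-(Gv)_T}^2\approx0$. For $j\in T$ we have
$\abs{(G^{>\mu}v)_j}\le2\tau$, because there is at most one term and
$S\subseteq P$. So \eqref{eq:split} yields
\begin{equation}
\zeta=\zeta'+\zeta'',\qquad\norm{\zeta'}_\infty\le3\tau,\qquad
\norm{\zeta''}^2\approx0 .
\label{eq:zeta}
\end{equation}

The residual $\sum_j(w^0_j-w_j)g_j$ can be written as $y_J+\sum_ju_jg_j+z$, with
$z$ in the range of $\Pi_Z$ and $u$ supported on $X\setminus(Z\cup J)$. Here
$u_a=\eps_at_a$ on $S^-$ and $u_j=M+\zeta_j$ on $T^-$. By \eqref{eq:good},
\[
\Big\lVert\sum_ju_jg_j+z\Big\rVert^2\ge
\frac\lambda2\norm u^2+\norm z^2-2\sqrt{n\tau}\,\norm u\norm z
\ge\frac\lambda3\big(\norm u^2+\norm z^2\big).
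\]
The vector $y_J$ is orthogonal to $g_j$ for $j\in T$. Expanding the squared norm
of the residual and completing the square, we obtain
\begin{equation}
G[w-w^0]\ge\norm{y_J}^2+\frac\lambda6\norm u^2-\frac6\lambda\Gamma(y_J),
\qquad
\Gamma(x)=\norm{\Pi_Zx}^2+\sum_{j\in(S\setminus J)\cup U}\ip x{g_j}^2 .
\label{eq:resid}
\end{equation}
We have $\Gamma(y_J)\le2\Gamma(y')+2\Gamma(y'')$, and we bound the right side in
four pieces.

\begin{enumerate}
\item No index in $(S\setminus J)\cup U$ has a $\mu$-neighbor in $J$. By
\eqref{eq:split}, the sum of $\ip{y'}{g_j}^2$ over these indices is at most
$2n^2\mu^2(\abs S+\abs U+qN)$.

\item Let $x$ be a unit vector in the range of $\Pi_Z$, and apply
Lemma~\ref{lem:net} to the colored indices. Since $J\subseteq X\setminus Z$, the
at most $n\abs Z$ exceptional indices contribute at most
$\sqrt{n\tau}\cdot2\sqrt{n\abs Z}$ to $\ip x{y'}$, by \eqref{eq:good}. The
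others contribute $O(\sqrt{nq}\,\norm v)$. So
$\norm{\Pi_Zy'}^2=O(n^2\tau\abs Z+n^2q^2N)$.

\item By \eqref{eq:WW},
$\sum_{a\in S}\ip{y''}{g_a}^2\le n^2\tau^2\norm\zeta^2\approx0$.

\item Let $Y=U\cup Z$. The remaining terms of $\Gamma(y'')$ add up to at most
$(1+\Lambda)\norm{\Pi_Yy''}^2$. For a unit vector $x$ in the range of $\Pi_Y$,
Lemma~\ref{lem:net} for $W_0$ and \eqref{eq:zeta} give
\[
\abs{\ip x{y''}}\le\sqrt\Lambda\,\big(3\tau\sqrt{n\abs Y}+\norm{\zeta''}\big)
+\sqrt{7\Lambda p}\,\norm\zeta .
\]
So these terms are $O(n\tau^2\abs Y)$ plus a negligible quantity.
\end{enumerate}

Altogether, $\Gamma(y_J)\le(\abs U+\abs Z)/n$ up to a negligible quantity. By
\eqref{eq:zeta}, only negligibly many $j$ have $\abs{\zeta_j}>2$. Our choice of
$M$ therefore gives
$\frac\lambda6\norm u^2\ge\frac\lambda{12}\abs{S^-}+\abs{T^-}$, again up to a
negligible quantity. Adding \eqref{eq:count} and \eqref{eq:resid}, and using
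$\abs{S^-}\le\abs U$, we get
\[
\Phi(w)\ge\cE(J)+\frac\lambda{12}\abs U+\frac13\abs Z
-\frac{6(\abs U+\abs Z)}{\lambda n}-o(\Delta)\ \ge\ \cE(J)-o(\Delta).
\]
With \eqref{eq:minE}, this proves the formula for $\min\Phi$.

The construction uses only sampling, thresholding and linear algebra. The sets
$Z$ occur in the analysis alone. In our applications the squares of the entries
of $G$ are rational, so thresholding is exact. It suffices to compute the
probabilities and the outputs to within $N^{-3}$. This changes the distribution
by $o(1)$ in total variation, and it changes $\min\Phi$ by $o(1)$, since
$\sqrt{\min\Phi}\le\sqrt N$ is $\sqrt\Lambda$-Lipschitz in $w^0$.
\end{proof}

We now return to the functional \eqref{eq:J} and state the main result.

\begin{theorem}\label{thm:main}
Fix $\alpha,\beta,\eta>0$. There are a constant $C$ and a randomized
polynomial-time algorithm with the following property. Let $A$ be a rational
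$(k,\eta)$-stable $m\times N$ matrix with $m\le(1-\eta)N$ and $N\ge C$. Let $H$
be a graph on $n$ vertices, where $\log^2N\le n\le k^{1/C}$. From $A$ and $H$
the algorithm computes a signal $x^0$ and numbers $\cJ_0,\Delta$ such that, with
probability at least $0.9$, we have $\Delta\ge N/n^C$ and
\[
\big|\min\cJ-\big(\cJ_0-\Delta\ind(H)\big)\big|\le\Delta/10
\]
for all data $y=Ax^0+e$ with $\norm e^2\le N/n^{3C}$. On the same event, $x^0$
is piecewise constant with at most $N/n$ jumps, each of size at most $C$, and
its entries have $O(\log N)$ bits.
\end{theorem}

\begin{proof}
Form $G$ as in Lemma~\ref{lem:gram}. By Lemma~\ref{lem:diffuse} it is
$n'$-diffuse for some $n\le n'\le n^{C_1}$. Diffuseness forces $n'\le N$, and we
find $n'$ by testing. Add $n'-n$ isolated vertices to $H$, which increases
$\ind(H)$ by $n'-n$. Apply Theorem~\ref{thm:diffuse}, and solve $Dx^0=E^{-1}w^0$
with $x^0_1=0$, rounding the jumps to $O(\log N)$ bits. By \eqref{eq:Phi}, this
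gives the assertion for $e=0$, with error $o(\Delta)$, once $C$ is large.
Finally, $\sqrt{\min\cJ}$ is $1$-Lipschitz in $y$, and it is at most
$\sqrt{\alpha\beta N}$ when $e=0$. So the noise changes $\min\cJ$ by
$O(Nn^{-3C/2})=o(\Delta)$.
\end{proof}

\begin{corollary}\label{cor:hard}
For each large $N$, let $A_N$ be a rational $(k_N,\eta)$-stable matrix with $N$
columns, at most $(1-\eta)N$ rows, and entries of polynomial bit length.
Consider the problem of estimating $\min\cJ$ for $A=A_N$, with $y$ as the input.
\begin{enumerate}
\item[(a)] Let $k_N\ge N^\delta$ for some $\delta>0$, and let $\eps>0$. Unless
$\mathrm{NP}\subseteq\mathrm{P/poly}$, no circuits of polynomial size achieve
additive error $N^{1-\eps}$. If $A_N$ can be generated in randomized polynomial
time, then achieving this error is NP-hard under randomized reductions. Both
statements remain true if arbitrary noise of size at most $N^{-\eps}$ is first
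added to each entry of $y$.
\item[(b)] Let $k_N\ge(\log N)^{3C}$. Under the nonuniform exponential time
hypothesis, no circuits of polynomial size achieve additive error
$N/(\log N)^{3C}$.
\end{enumerate}
\end{corollary}

\begin{proof}
On the event in Theorem~\ref{thm:main}, an estimate of $\min\cJ$ within
$\Delta/4$ determines $\ind(H)$. For (a), take $N=n^b$ with an integer
$b\ge2C/\min\{\delta,\eps\}$. For (b), take $N=\lfloor e^{\sqrt n}\rfloor$,
which leads to circuits of size $2^{O(\sqrt n)}$ for \indset. In the statements
about circuits, $A_N$ is built into the circuit, and randomness is removed as
usual by amplifying and then fixing the coins.
\end{proof}

The statements about circuits show that unlimited preprocessing of the operator
does not help. The proof also applies if $A_N$ is defined only for an increasing
sequence of sizes with bounded consecutive ratios.

\medskip\noindent
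Random operators satisfy the hypotheses. Let $m/N$ tend to a constant in
$(0,1)$, and let $A$ have independent random entries
$\pm1/\lceil\sqrt m\,\rceil$. Fix a large constant $b$. Given
$\abs U\le\sqrt N$, cut the signal at $U$ and at the multiples of $b$, and let
$\bar h$ be the piecewise mean of $h$. Then
$\norm{h-\bar h}\le b\norm{(Dh)_{U^c}}$. Moreover $\bar h$ lies in one of
$e^{o(N)}$ subspaces of dimension at most $2N/b$. By standard concentration
bounds \cite[Chapter 9]{foucart}, outside an event of exponentially small
probability we have $\norm A=O(1)$, and $\norm{A\bar h}\ge\frac12\norm{\bar h}$
on all of these subspaces. Hence $\norm h=O(\norm{Ah}+\norm{(Dh)_{U^c}})$, which
implies \eqref{eq:stable} with $k=\sqrt N$. The same argument applies to
Gaussian entries rounded to $O(\log N)$ bits.

\medskip\noindent
Neither hypothesis can simply be dropped. The identity is stable of every order,
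and a matrix that retains half of the coordinates undersamples. For both, the
cost of a jump set is a sum over its segments, so dynamic programming applies.

\section{Connection to sparse recovery}

The same conclusions hold for the $\ell_0$ penalty and for its truncated
quadratic relaxation,
\begin{equation}
\norm{Fu-y}^2+\gamma\norm u_0
\qquad\text{and}\qquad
\norm{Fu-y}^2+\sum_j\alpha\min\{u_j^2,\beta\},
\label{eq:sparse}
\end{equation}
where $\gamma>0$ is a fixed rational.

\begin{corollary}\label{cor:sparse}
Let $F$ be a rational $m\times N$ matrix with $m\le(1-\eta)N$, with
$\norm F\le1/\eta$, and with $\norm{Fu}\ge\eta\norm u$ whenever $\norm u_0\le k$.
Then Theorem~\ref{thm:main} and Corollary~\ref{cor:hard} hold for both
functionals in \eqref{eq:sparse}, with nonzero entries in place of jumps.
\end{corollary}

\begin{proof}
For the first functional, use $G_0=F^{\top}F$ in Section 2. The second is
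\eqref{eq:J} for $A=FD$, as observed in \cite[Lemma 1]{aw}. This operator is
stable of order $k$, because
$\eta\norm{u_U}\le\norm{Fu}+\norm F\norm{u_{U^c}}$ for $\abs U\le k$.
\end{proof}

This covers every undersampling matrix of bounded norm that has the restricted
isometry property of order $N^\delta$, with any fixed constant below $1$. An
explicit example is the identity placed next to the normalized Walsh-Hadamard
matrix of size $m=4^r$, for which one may take $k=\sqrt m/2$. Random sign
matrices are covered as well. For these, the hard data are noiseless
measurements of a vector with $o(N)$ nonzero entries, which $\ell_1$
minimization recovers exactly \cite[Chapter 9]{foucart}. So recovering the
signal can be easy while nearly minimizing the functional is hard.

\medskip\noindent
The same examples show that the order $(\log N)^{3C}$ in
Corollary~\ref{cor:hard}(b) cannot be lowered to $\log N$. For large $b$ there
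are rescaled $b\times2b$ sign matrices of bounded norm that satisfy the lower
bound of Corollary~\ref{cor:sparse} for $k$ proportional to $b$
\cite[Chapter 9]{foucart}. Let $F$ be block diagonal with such blocks, where $b$
is a large multiple of $\log N$. Then $FD$ undersamples and is stable of order
$\log N$. Yet the problem splits over the blocks, and trying all $2^{2b}$ jump
sets in each block solves it exactly in polynomial time.

\medskip\noindent
Two questions remain open. Our hypotheses force $m$ to be proportional to $N$,
so they do not cover stronger undersampling. We also do not know whether some
family of operators as in Corollary~\ref{cor:hard}(a) admits additive error
$\eps N$ in polynomial time for every fixed $\eps>0$.

\end{document}
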